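\documentclass[aps,prl,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\detp}{\operatorname{det}_{+}}
\newcommand{\ZT}{Z_{\rm TAP}}

\begin{document}

\title{On the accuracy of the TAP sum at the dynamical transition of the spherical $p$-spin model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Crisanti and Sommers found that the sum $\ZT$ over the TAP states of the spherical $p$-spin model gives the correct free energy from the static temperature $T_{\rm RSB}$ up to the dynamical temperature $T_{\rm c}$. We determine how far this identity can be sharpened, for the isotropic Gaussian model with $p\geq3$ in zero field. For $T_{\rm RSB}<T<T_{\rm c}$ the ratio of $\ZT$ to the partition function converges in probability to an explicit constant, which diverges as $(T_{\rm c}-T)^{-1/4}$. At $T_{\rm c}$ the ratio grows as $N^{1/8}$, and yet the states that are summed contain only one half of the Gibbs measure. We find the scaling functions of both quantities in a window of width $N^{-1/2}$ around $T_{\rm c}$. As a consequence, the equilibrium correlation function of Langevin dynamics at $T_{\rm c}$ keeps at least half of its plateau value for times $\exp[o(N^{1/4})]$.
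\end{abstract}

\maketitle

Much of the mean field theory of glasses rests on one step: the partition function $Z$ is replaced by a sum over metastable states, each weighted with its Thouless-Anderson-Palmer (TAP) free energy \cite{TAP77,DY83}. This step is normally tested on the free energy per spin. Such a test cannot tell whether the sum is off by a constant or by a power of the size $N$. Nor can it tell whether a typical configuration belongs to one of the states.

The spherical $p$-spin model \cite{CS92,CHS93} is the natural place to ask these questions. For $p\geq3$ and zero field it has a static transition at $T_{\rm RSB}$ and a dynamical one at $T_{\rm c}>T_{\rm RSB}$. Crisanti and Sommers \cite{CS95} derived the TAP free energy proposed in Ref.~\cite{KPV93} and counted its minima. They found that the resulting sum $\ZT$ has the same exponential rate as $Z$ on the closed interval $T_{\rm RSB}\leq T\leq T_{\rm c}$. At $T_{\rm c}$ the sum is dominated by the marginal states at the threshold energy.

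The count has since been made rigorous \cite{ABC13,S17}, and Subag has computed the weights of the states at very low temperature \cite{S17b}. In a range of temperatures above $T_{\rm RSB}$, Ben Arous and Jagannath \cite{BJ24} showed that disjoint bands around critical points account for the free energy. They asked whether such bands carry the Gibbs measure itself, up to and including $T_{\rm c}$. A decomposition into clusters is known for large $p$ and away from $T_{\rm c}$ \cite{AMS25}. For $p=3$, Kim \cite{K26} has shown that at $T_{\rm c}$ the free energy cannot be carried by exponentially many strictly disjoint bands of fixed overlap. For the critical region, Franz, Parisi, Ricci-Tersenghi and Rizzo \cite{FPRR} argued from perturbation theory that $T_{\rm c}$ is a spinodal point in a random field. Their theory gives the scales $N^{-1/2}$ for the temperature and $N^{-1/4}$ for the overlap (see also Ref.~\cite{SBBB09}). To our knowledge, neither $\ZT/Z$ nor the weight of the states at $T_{\rm c}$ has been determined beyond exponential order.

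In this letter we determine both, for every $p\geq3$ in zero field. Strictly between the two transitions $\ZT/Z$ tends to an explicit constant, while at $T_{\rm c}$ it grows as $N^{1/8}$ (Theorem~\ref{th:sum}). The TAP states contain exactly one half of the Gibbs measure at $T_{\rm c}$ (Theorem~\ref{th:half}). Langevin dynamics started in that half remains trapped for a stretched exponential time (Theorem~\ref{th:dyn}). All three results hold for a typical sample and extend across the critical window. Each theorem is stated at the end of its derivation.

We use the Kac-Rice method in the form developed for this model \cite{ABC13,S17} and for its planted version \cite{BMMN19,ABL22,K26}. We also borrow the Franz-Parisi potential \cite{FP95,AMS25}, and the observation that a field with on average one local maximum is controlled by a first moment \cite{F15}. The main work is to carry these methods, with exact prefactors, to within $N^{-1/2}$ of the threshold.

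We rescale the spins to a point $\sigma$ of the unit sphere of $\mathbb{R}^N$, with uniform probability measure $d\sigma$. The Hamiltonian is $-Nh(\sigma)$, where
\begin{equation}
 h(\sigma)=N^{-1/2}\sum_{i_1,\dots,i_p=1}^N J_{i_1\dots i_p}\,\sigma_{i_1}\cdots\sigma_{i_p},
 \qquad \E\,h(\sigma)h(\sigma')=\frac{(\sigma\cdot\sigma')^p}{N},
\label{eq:ham}
\end{equation}
and the $J$ are independent standard Gaussians. Repeated indices are allowed, so the model is exactly isotropic. The inverse temperature of Ref.~\cite{CS95} is $\sqrt2$ times ours. We write $Z=\int e^{\beta Nh}d\sigma$, so that $\E Z=e^{N\beta^2/2}$, and $\mu$ for the Gibbs measure. The overlap of two uniform points has density
\[
 \omega(R)\sim\sqrt{N/2\pi}\,(1-R^2)^{(N-3)/2}.
\]
Throughout, $p\geq3$ is fixed, $c$ and $C$ are positive constants independent of $N$, and $\sim$ means that the ratio tends to one. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$.

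Put $\kappa=(p-1)/p$ and call $x_y=h(y)/\sqrt\kappa$ the depth of a point $y$. The threshold is $x=2$. For $x\geq2$ we write $x=g+1/g$ with $0<g\leq1$. A magnetization with self-overlap $q$, pointing in a direction of depth $x$, has TAP free energy $-F/\beta$, where \cite{KPV93,CS95}
\begin{equation}
 F(q,x)=\beta\sqrt\kappa\,q^{p/2}x+\frac12\ln(1-q)
        +\frac{\beta^2}{2}\left[1+(p-1)q^p-pq^{p-1}\right].
\label{eq:F}
\end{equation}
Its derivative factorizes:
\begin{equation}
 \partial_qF=\frac{(b-g)(1/g-b)}{2(1-q)},\qquad
 b(q)=\beta\sqrt{p(p-1)}\,q^{p/2-1}(1-q).
\label{eq:dF}
\end{equation}
The function $b$ increases up to $q=1-2/p$ and decreases afterwards.

The two transitions are located by the functions
\begin{equation}
 s(q)=\beta^2p\,q^{p-2}(1-q),\qquad
 V(q)=\tfrac12\left[\beta^2q^p+q+\ln(1-q)\right],
\end{equation}
which satisfy $b^2=(p-1)(1-q)s$ and $V'=q(s-1)/[2(1-q)]$. The maximum of $s$ is attained at $q_{\rm c}$ and equals $(\beta/\beta_{\rm c})^2$, where
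\[
 q_{\rm c}=\frac{p-2}{p-1},\qquad
 \beta_{\rm c}^2=\frac{(p-1)^{p-1}}{p\,(p-2)^{p-2}} .
\]
The value $\beta_{\rm RSB}>\beta_{\rm c}$ is the largest $\beta$ for which $V\leq0$ on $[0,1)$. We consider two regimes:
\begin{equation}
 \mbox{(I)}\quad \beta\in(\beta_{\rm c},\beta_{\rm RSB})\ \mbox{fixed};\qquad
 \mbox{(II)}\quad \beta=\beta_{\rm c}\left(1+\tau\sqrt{\frac{p}{2(p-2)N}}\right),\quad
 \tau\in\mathbb{R}\ \mbox{fixed}.
\label{eq:regimes}
\end{equation}
In regime II depths are measured by
\begin{equation}
 u=a\sqrt N\,(x-2),\qquad a=(p-1)\sqrt{\frac{2}{p(p-2)}} .
\label{eq:u}
\end{equation}

Since $b(q_{\rm c})=\beta/\beta_{\rm c}$ and $q_{\rm c}>1-2/p$, in both regimes $\max b\geq1+c$ for large $N$. For each $x\geq2$ the equation $b=g$ therefore has one root $q(x)$ on the decreasing branch, and this root is bounded away from $1-2/p$. It is the stable solution selected in Ref.~\cite{CS95}. Let $\mathcal T$ be the set of local maxima of $h$ with $x_y>2$. The TAP sum is
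\begin{equation}
 \ZT=\sum_{y\in\mathcal T}e^{NF(q(x_y),\,x_y)} .
\label{eq:ZT}
\end{equation}

We begin with the exponential order. Define $\Omega(x)=g^2/2-\ln g$ for $x\geq2$, and $\Omega(x)=x^2/4-1/2$ for all $x\leq2$. The complexity and the exponent of the sum are
\[
 \Sigma(x)=\tfrac12+\tfrac12\ln(p-1)-\tfrac12\kappa x^2+\Omega(x),\qquad
 \Psi(x)=\Sigma(x)+F(q(x),x)-\tfrac12\beta^2 .
\]
At $q=q(x)$ put $w=1/[(p-1)(1-q)]$. Then $s=wg^2$ and
\[
 \beta\sqrt\kappa\,q^{p/2}x=(\kappa w-1/p)(1+g^2),\qquad
 \beta^2[pq^{p-1}-(p-1)q^p]=g^2(\kappa w-1/p)(1+w).
\]
Substitution gives
\begin{equation}
 \Psi=\frac12(s-1-\ln s)-\frac{\kappa(s-1)^2}{2g^2}\ \leq\ -c\,\frac{(s-1)^2}{s}.
\label{eq:Psi}
\end{equation}
For $s\geq1$ the inequality follows from $s-1-\ln s\leq(s-1)^2/2$ and $\kappa\geq2/3$. For $s\leq1$ it follows from $s-1-\ln s\leq(s-1)^2/2s$, together with $\kappa/g^2=1/[p(1-q)s]$ and $p(1-q)\leq2-c$.

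In regime I the equation $s=1$ has one root $q_*>q_{\rm c}$. There $b^2=(p-1)(1-q_*)<1$, so $q_*=q(x_*)$ for some $x_*>2$. Since $q(2)>q_{\rm c}$, this is the only zero of $\Psi$. Differentiating $\ln s$ and $\ln b$ gives $|ds/dx|=2g/[2-p(1-q_*)]$ at $x_*$, whence
\begin{equation}
 \Psi''(x_*)=-\frac{2\kappa}{2-p(1-q_*)} .
\label{eq:Psi2}
\end{equation}
In regime II we set $x_*=2$ and $q_*=q_{\rm c}$. With $\delta=(p-1)(q-q_{\rm c})$ we have $g^2=(1-\delta)s$ and
\[
 s=(\beta/\beta_{\rm c})^2\Big[1-\frac{p-1}{2(p-2)}\,\delta^2+O(\delta^3)\Big].
\]
For small $\eta=x-2\geq0$ this yields
\begin{equation}
 \delta=2\sqrt\eta+O(\eta+N^{-1/2}),\qquad
 s-1=\sqrt{\frac{2p}{(p-2)N}}\,(\tau-u)+O(\eta^{3/2}+N^{-3/4}).
\label{eq:delta}
\end{equation}
In both regimes $s\leq C/x$, so (\ref{eq:Psi}) gives $\Psi\leq-cx$ outside any fixed neighborhood of $x_*$. In regime II we conclude that, for $u\geq0$,
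\begin{equation}
 N\Psi\to-\tfrac12(u-\tau)^2,\qquad N\Psi\leq C-cu .
\label{eq:gauss}
\end{equation}
Finally, at $s=1$ the substitution above gives $F-\beta^2/2=V(q)$. In both regimes, with $V$ taken at the limiting $\beta$, we thus have
\begin{equation}
 \Sigma(x_*)=-V(q_*)>0 .
\label{eq:SV}
\end{equation}

The prefactors depend on determinants near the edge of the spectrum. Let $M_n$ be the $n\times n$ GOE matrix with variance $1/N$ off the diagonal and $2/N$ on it. Let $\detp A$ equal $\det A$ if $A$ is positive definite, and zero otherwise. Put
\[
 D_n(x,b)=\E\detp(x-M_n-b\,e_1e_1^{T}),\qquad D_n(x)=D_n(x,0),\qquad \gamma=N^{-0.32}.
\]
We claim that, for $m\leq N$ and $n\in\{N-1,N-2\}$,
\begin{gather}
 \E\det(x-M_m)^2\leq g^{2(N-m)}(1-g^2)^{-3}e^{2N\Omega(x)}\qquad(x>2),
 \label{eq:D0}\\
 D_n(x)\sim g^{N-n}(1-g^2)^{-1/2}e^{N\Omega(x)}\qquad\mbox{uniformly for } x\geq2+\gamma^2,
 \label{eq:D1}\\
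 \int_{-\infty}^{2+\gamma^2}D_n(x)\,e^{-N\Omega(x)}dx\leq C\gamma^{3/2}.
 \label{eq:D2}
\end{gather}

The mean $P_m=\E\det(x-M_m)$ is the Hermite polynomial $\sqrt{N/2\pi}\int(x+iv)^me^{-Nv^2/2}dv$. Shifting $v$ by $ig$ gives
\[
 P_m=g^{N-m}e^{N\Omega}\sqrt{\frac N{2\pi}}\int(1+igv)^m\,e^{-iNgv-Nv^2/2}\,dv .
\]
The integrand has modulus at most $e^{-N(1-g^2)v^2/2}$, so $|P_m|\leq g^{N-m}(1-g^2)^{-1/2}e^{N\Omega}$. For $m=n$ its logarithm is $-N(1-g^2)v^2/2+O(|v|+N|v|^3)$. By dominated convergence, $P_n$ is asymptotic to this bound whenever $N(1-g^2)^3\to\infty$.

For a fixed symmetric matrix $A$, with principal submatrices $A_S$,
\[
 \E\det(x-A-M_m)=\sum_S(-1)^{|S|}P_{m-|S|}\det A_S .
\]
Indeed, this is multilinearity when $A$ is diagonal, and both sides are invariant under rotations. Replacing $A$ by $M_m$ and Wick ordering gives the chaos expansion of $\det(x-M_m)$. Terms with different $S$ are orthogonal. For $|S|=k$, the Wick ordered minor has squared norm $N^{-k}\sum_\pi2^{{\rm cycles}(\pi)}=(k+1)!\,N^{-k}$, the sum being over permutations of $S$. The factor 2 comes from the diagonal variance for a fixed point, from the Wick square for a transposition, and from the two orientations for a longer cycle. Hence
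\[
 \E\det(x-M_m)^2=\sum_k\binom mk\frac{(k+1)!}{N^k}P_{m-k}^2\leq\sum_k(k+1)P_{m-k}^2 ,
\]
and the bound on $|P_{m-k}|$ proves (\ref{eq:D0}).

Next we quote eigenvalue rigidity \cite{EYY12} and the local law outside the spectrum (Theorem 2.3 of Ref.~\cite{KY13}, with the imaginary part sent to zero). They imply that for $2+\gamma^2\leq x\leq C$, outside an event of probability smaller than any power of $1/N$,
\begin{equation}
 \lambda_{\max}(M_n)<2+\gamma^2,\qquad |G(x)-g|\leq N^{-1/3},\qquad
 G(x)=[(x-M_n)^{-1}]_{11}.
\label{eq:local}
\end{equation}
Now
\begin{equation}
 |D_n(x)-P_n|\leq\E\big[|\det(x-M_n)|;\ \lambda_{\max}\geq x\big].
\label{eq:diff}
\end{equation}
The Cauchy-Schwarz inequality, (\ref{eq:D0}) and (\ref{eq:local}) then prove (\ref{eq:D1}).

For (\ref{eq:D2}) we use the joint density of the eigenvalues, as in Ref.~\cite{ABC13}. For any $f\geq0$,
\[
 \E\sum_if\big(\lambda_i,\{\lambda_j\}_{j\neq i}\big)
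 =c_m\int e^{-N\lambda^2/4}\,
 \E\big[|\det(\lambda-M_{m-1})|\,f(\lambda,{\rm spec}\,M_{m-1})\big]d\lambda .
\]
Here the $\lambda_i$ are the eigenvalues of $M_m$, and $c_m=(N/2)^{m/2}/[\sqrt2\,\Gamma(m/2)]$ is of order $\sqrt Ne^{N/2}$ when $N-m$ is bounded. In particular $c_{n+1}e^{-Nx^2/4}D_n(x)$ is the probability density of $\lambda_{\max}(M_{n+1})$. The convex function $I=x^2/4-1/2-\Omega$ vanishes for $x\leq2$, and $I'=(1-g^2)/2g$ for $x\geq2$. Thus $NI\leq C$ for $x\leq2+N^{-2/3}$, and this range contributes at most $CN^{-1/2}$ to (\ref{eq:D2}).

For $2+N^{-2/3}\leq x\leq3$, we bound the indicator in (\ref{eq:diff}) by the number of eigenvalues above $x$. The last identity, the Cauchy-Schwarz inequality and (\ref{eq:D0}) give
\[
 |D_n-P_n|\,e^{-N\Omega}
 \leq\frac{C\sqrt N}{(1-g^2)^3}\int_x^\infty(\lambda-x)e^{-NI(\lambda)}d\lambda
 \leq\frac{CN^{-3/2}}{(1-g^2)^5}\leq\frac{C}{\sqrt{1-g^2}} .
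\]
So $D_ne^{-N\Omega}\leq C(x-2)^{-1/4}$ in this range, and (\ref{eq:D2}) follows.

The rank one term is handled by the identity $\detp(x-M_n-be_1e_1^T)=\detp(x-M_n)\,(1-bG(x))_+$, valid for $b\geq0$. It shows that $D_n(x,b)\leq D_n(x)$. With (\ref{eq:local}) it also gives, for bounded $b\geq0$,
\begin{align}
 D_n(x,b)&=D_n(x)\big[(1-bg)_++O(N^{-1/3})\big] &&(2+\gamma^2\leq x\leq3),
 \label{eq:D3}\\
 D_n(x,b)&\leq D_n(x)\big[(1-b)_++C\gamma\big]+N^{-10}e^{N\Omega} &&(2\leq x\leq2+\gamma^2).
 \label{eq:D4}
\end{align}
In the second line we used $G(x)\geq G(2+\gamma^2)$ when $x>\lambda_{\max}$. The exceptional event is controlled by (\ref{eq:D0}). For $x<2+1/N$ we apply that bound at $2+1/N$, since $\detp$ increases with $x$.

We can now average the TAP sum. At a fixed point $y$ the value of $h$, its gradient on the sphere and the tangential block of its Euclidean Hessian are independent. The gradient has variance $p/N$ per component, and the Hessian on the sphere is $\sqrt{p(p-1)}\,(M_{N-1}-x_y)$. By the Kac-Rice formula \cite{ABC13} and Stirling's formula, the mean density of local maxima of depth $x$ is
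\begin{equation}
 \rho(x)\sim\sqrt{\frac N{\pi p}}\;e^{N[\Sigma(x)-\Omega(x)]}\,D_{N-1}(x),
\label{eq:rho}
\end{equation}
uniformly in $x$. By (\ref{eq:D2}), depths below $2+\gamma^2$ contribute at most $C\sqrt N\gamma^{3/2}=CN^{0.02}$ to $\E\ZT/\E Z$ in regime II. In regime I their contribution is exponentially small. By (\ref{eq:D1}), the other depths contribute
\[
 (1+o(1))\sqrt{\frac N{\pi p}}\int_{2+\gamma^2}^\infty\frac{g}{\sqrt{1-g^2}}\;e^{N\Psi(x)}\,dx .
\]
In regime I we apply Laplace's method with (\ref{eq:Psi2}). In regime II we use $1-g^2\sim2\sqrt{x-2}$, (\ref{eq:gauss}) and dominated convergence. The results are
\begin{align}
 \mbox{(I)}&& \frac{\E\ZT}{\E Z}&\to K(\beta)=\sqrt{\frac{(1-q_*)\,[2-p(1-q_*)]}{1-(p-1)(1-q_*)}},
 \label{eq:K}\\
 \mbox{(II)}&& N^{-1/8}\,\frac{\E\ZT}{\E Z}&\to
 \mathcal K(\tau)=p^{-1/2}a^{-3/4}\int_0^\infty u^{-1/4}\varphi(u-\tau)\,du .
 \label{eq:Kc}
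\end{align}

We must show that these averages are typical, and we start with $\ZT$. Let $Y$ be the part of the sum with $|x_y-x_*|\leq\ell/\sqrt N$ in regime I, or with $1/\ell\leq u_y\leq\ell$ in regime II. The omitted fraction of the mean vanishes as $N\to\infty$ and then $\ell\to\infty$. It is therefore enough to prove $\E Y^2\leq(1+o(1))(\E Y)^2$ for fixed $\ell$.

Pairs with a macroscopic overlap are controlled by Theorem 5 and Lemmas 6 and 7 of Ref.~\cite{S17}. These give the following when $x_*\geq2$ and $\Sigma(x_*)>0$. For each $\epsilon>0$ there are $c>0$ and a neighborhood $\mathcal U$ of $x_*$ such that, for large $N$,
\begin{equation}
 \E\,\#\{(y,y')\in\mathcal T^2:\ x_y,x_{y'}\in\mathcal U,\ |y\cdot y'|\geq\epsilon\}
 \leq e^{N[2\Sigma(x_*)-c]} .
\label{eq:pairs}
\end{equation}
The pairs $y'=\pm y$ are covered by the first moment. All weights in $Y$ agree up to a factor $e^{o(N)}$, so the pairs counted in (\ref{eq:pairs}) are negligible in $\E Y^2$.

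Now let $R=y\cdot y'$ with $|R|\leq\epsilon$ and $\epsilon$ small. The two-point Gaussian conditioning is given in Lemmas 12 and 13 of Ref.~\cite{S17}. Expanded in $R$, it reads as follows. The joint density of the two gradients at zero is $e^{O(NR^4+R^2)}$ times the product of their densities. Given that both vanish, $(h(y),h(y'))$ is centered with covariance $N^{-1}[{\rm Id}+O(|R|^3)]$. Given also the bounded depths $x_1,x_2$, the two Hessians are $-\sqrt{p(p-1)}$ times
\[
 \begin{pmatrix}x_i-M^{(i)}&z_i\\ z_i^T&x_i+\theta_i\end{pmatrix},\qquad i=1,2 .
\]
Here $M^{(1)}$ and $M^{(2)}$ are copies of $M_{N-2}$ with entrywise correlation $\pm|R|^{p-2}$, and they are independent of the $z_i$ and $\theta_i$. Each $z_i$ has independent centered Gaussian entries of variance $(1+O(R^2))/N$. Each $\theta_i$ is Gaussian with mean $O(|R|)$ and variance at most $2/N$.

Put $f_i=\detp(x_i-M^{(i)})$. The $\detp$ of the $i$th matrix is
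\[
 f_i\,\big(x_i+\theta_i-z_i^T(x_i-M^{(i)})^{-1}z_i\big)_+ .
\]
When $f_i\neq0$ the second factor is at most $|x_i+\theta_i|$. By rotation invariance and (\ref{eq:local}), it equals $1/g_i+O(|R|)+o(1)$ outside an event of probability smaller than any power of $1/N$.

Gaussian hypercontractivity \cite{N73} states that $\E f_1f_2\leq\|f_1\|_{1+t}\|f_2\|_{1+t}$ for functions of two standard Gaussian vectors whose entrywise correlation has modulus at most $t$. By (\ref{eq:D0}) and (\ref{eq:D1}), $\|f_i\|_2\leq N\|f_i\|_1$. Interpolating between $L^1$ and $L^2$, we find
\[
 \E f_1f_2\leq N^{4|R|}D_{N-2}(x_1)D_{N-2}(x_2).
\]
The same inequality for $f_i^{4/3}$, with $t=1/2$, gives $\|f_1f_2\|_{4/3}\leq\|f_1\|_2\|f_2\|_2$. So the exceptional event is negligible by H\"older's inequality. Since $D_{N-2}/g\sim D_{N-1}$, the Kac-Rice density of pairs is at most
\[
 \rho(x_1)\rho(x_2)\,\omega(R)\,\exp\big[CN|R|^3+C|R|\ln N+o(1)\big].
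\]
For small $\epsilon$ the integral of the last two factors over $|R|\leq\epsilon$ tends to one, by dominated convergence in the variable $\sqrt NR$. This proves that $\ZT/\E\ZT\to1$ in probability.

For $Z$ we use the planted law
\[
 \PP^*(d\sigma,dJ)=L(\sigma)\,d\sigma\,\PP(dJ),\qquad L(\sigma)=e^{\beta Nh(\sigma)-N\beta^2/2}.
\]
Under $\PP^*$ one has $h(y)=\tilde h(y)+\beta(\sigma\cdot y)^p$, where $\tilde h$ is a copy of (\ref{eq:ham}) independent of $\sigma$. On the slice $\sigma\cdot y=r$, the field $\tilde h-r^p\tilde h(\sigma)$ is a mixed spherical model with covariance function $\xi(t)=[r^2+(1-r^2)t]^p-r^{2p}$. By the Crisanti-Sommers formula, proved in Refs.~\cite{T06,C13}, its limiting mean logarithmic partition function per spin is at most
\[
 \frac12\Big\{\beta^2[\xi(1)-\xi(t)]+\frac t{1-t}+\ln(1-t)\Big\}
 \qquad\mbox{for every } t\in[0,1).
\]
Choose $t=|r|/(1+|r|)$, and add the entropy $\frac12\ln(1-r^2)$ of the slice and the planted term $\beta^2r^p$. The total is at most $\beta^2/2+V(|r|)$. We apply Gaussian concentration to finitely many slices. We then interpolate with the standard bound $\sup|\nabla\tilde h|\leq C$, which fails with exponentially small probability. Thus for fixed $r_1\in(0,1)$ and $\zeta>0$, with $\PP^*$-probability at least $1-e^{-cN}$,
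\begin{equation}
 \int_{|\sigma\cdot\sigma'|\geq r_1}L(\sigma')\,d\sigma'
 \leq\exp\Big\{N\Big[\sup_{r\geq r_1}V(r)+\zeta\Big]\Big\}.
\label{eq:FP}
\end{equation}

Take $r_1=\epsilon$ small, and $\zeta$ so small that the exponent is negative. Let $L_0(\sigma)$ equal $L(\sigma)$ where (\ref{eq:FP}) holds, and zero elsewhere. Then $\E\int(L-L_0)\,d\sigma\leq e^{-cN}$ and
\[
 \E\iint L_0(\sigma)L_0(\sigma')\,|\sigma\cdot\sigma'|^k\,d\sigma\,d\sigma'
 \leq e^{-cN}+\int_{-\epsilon}^{\epsilon}|R|^ke^{N\beta^2R^p}\omega(R)\,dR .
\]
The right side is $1+o(1)$ for $k=0$ and $O(N^{-p/2})$ for $k=p$. Therefore
\begin{equation}
 \E\,\Big|\frac Z{\E Z}-1\Big|\to0,\qquad
 \E\,\Big\|\int f(\sigma,J)\,L(\sigma)\,\sigma^{\otimes p}d\sigma\Big\|\leq CN^{-p/4}
 \quad\mbox{whenever } |f|\leq1 .
\label{eq:Z}
\end{equation}
In particular, $\PP^*$ is within $o(1)$ in total variation of the joint law of the couplings and a Gibbs sample. Together with (\ref{eq:K}) and (\ref{eq:Kc}), the concentration of the two sums gives our first result.

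\begin{theorem}\label{th:sum}
For the model (\ref{eq:ham}) with $p\geq3$, in probability,
\[
 \ZT/Z\to K(\beta)\quad\mbox{in regime I},\qquad
 N^{-1/8}\,\ZT/Z\to\mathcal K(\tau)\quad\mbox{in regime II}.
\]
\end{theorem}

The constant $K$ equals one only if $q_*=1-1/p$, and it diverges as $(\beta-\beta_{\rm c})^{-1/4}$. At $T_{\rm c}$ the free energy per spin obtained from the TAP sum is too low by $T_{\rm c}\ln N/8N+O(1/N)$. A correction of order $1/N$ to (\ref{eq:F}), bounded uniformly in the state, can change the constants but cannot remove this error.

We now ask how much of the Gibbs measure the states contain. From here on we work in regime II. For $x>2$ let $r_-(x)^2$ be the largest zero of $\partial_qF$ below $q(x)$. This is the top of the barrier that confines the state. To $y\in\mathcal T$ we assign its whole well,
\begin{equation}
 W_y=\{\sigma:\ \sigma\cdot y\geq r_-(x_y)\}.
\label{eq:well}
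\end{equation}
By (\ref{eq:dF}), $r_-(x)^2\leq q(2)$, and $F(r^2,x)\leq F(q(x),x)$ for $r\geq r_-(x)$. For an interval $A\subset[0,\infty)$, let $\mathcal N_A(\sigma)$ be the number of $y\in\mathcal T$ with $u_y\in A$ and $\sigma\in W_y$. We first show that
\begin{equation}
 \E^*\mathcal N_A\to\int_A\varphi(u-\tau)\,du .
\label{eq:first}
\end{equation}

At a point with $\sigma\cdot y=r>0$, planting shifts $h$ by $\beta r^p$. It shifts the gradient by a vector of length $\beta pr^{p-1}\sqrt{1-r^2}$, and $M_{N-1}$ by $b(r^2)e_1e_1^T$ \cite{BMMN19,K26}. The mean density of local maxima in $(x,r)$ under $\PP^*$ is therefore
\begin{equation}
 \rho^*(x,r)\sim\frac{N}{\pi\sqrt{2p}}\,(1-r^2)^{-3/2}\,
 e^{N[\Sigma(x)+F(r^2,x)-\beta^2/2-\Omega(x)]}\,D_{N-1}(x,b(r^2)).
\label{eq:rhostar}
\end{equation}
The singularity at $r=1$ is harmless, since $(1-r^2)^{-3/2}e^{3[F(r^2,x)-F(q(x),x)]}\leq e^{Cx}$ for $x\geq2$. Fix a small $\zeta>0$. Depths $x\geq2+\zeta$ give an exponentially small contribution to (\ref{eq:first}), because $\Psi\leq-cx$ there. By (\ref{eq:dF}), so do the overlaps with $b<1/2$ at the remaining depths.

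In the rest of the well we use the variable $v=g-b$ and put $\Delta=1/g-g$. The well corresponds to $v\geq-\Delta$, and $1-bg=g(\Delta+v)$. From (\ref{eq:dF}),
\[
 \frac{dF}{dv}=-k\,v(\Delta+v),\qquad
 \frac{dr}{(1-r^2)^{3/2}}=\frac{k\,dv}{\sqrt{q(1-q)}},\qquad
 k=\frac{q}{b\,[2-p(1-q)]},
\]
where $q=r^2$. The factor $k$ lies between two positive constants, and it equals one at $q=q_{\rm c}$, $b=1$. For an intermediate value $\bar k$ of $k$,
\begin{equation}
 F(q(x),x)-F(r^2,x)=\bar k\Big(\frac{\Delta v^2}2+\frac{v^3}3\Big)
 \geq c\max(\Delta v^2,|v|^3).
\label{eq:cubic}
\end{equation}

For $2\leq x\leq2+\gamma^2$ we use (\ref{eq:D4}), (\ref{eq:D2}) and $\Psi\leq0$. These depths contribute at most
\[
 CN\gamma^{3/2}\int(\gamma+|v|)\,e^{-cN|v|^3}dv+o(1)=O(N^{2/3}\gamma^{5/2})+o(1)=o(1).
\]
For $2+\gamma^2\leq x\leq2+\zeta$ we have $N\Delta^3\to\infty$. The integral over $v$ is then concentrated on $|v|$ of order $(N\Delta)^{-1/2}\ll\Delta$. By (\ref{eq:D1}), (\ref{eq:D3}) and (\ref{eq:cubic}), the integral of $\rho^*$ over the well is at most $C\sqrt Ne^{N\Psi}$. At fixed $u>0$ it is asymptotic to
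\[
 \frac{N}{\pi\sqrt{2p}}\cdot\frac{p-1}{\sqrt{p-2}}\cdot\frac{\Delta}{\sqrt\Delta}\cdot
 \sqrt{\frac{2\pi}{N\Delta}}\;e^{N\Psi}=a\sqrt{\frac N{2\pi}}\;e^{N\Psi}.
\]
With (\ref{eq:gauss}) this proves (\ref{eq:first}). The calculation also explains Theorem~\ref{th:sum}. The mean weight of a well is smaller than its TAP weight by a factor of order $\sqrt\Delta$, and $\Delta$ is of order $N^{-1/4}$ for the states that matter.

Equation (\ref{eq:first}) gives only an upper bound on the mass of the wells, since they might overlap heavily. For the lower bound we construct a state containing $\sigma$. Fix
\begin{equation}
 w=1+N^{-0.3},\qquad r_0^2=q_0=1-\frac1{(p-1)w}.
\label{eq:r0}
\end{equation}
Then $q_0-q_{\rm c}$ is positive and of order $N^{-0.3}$, while $q(2)-q_{\rm c}=O(N^{-1/2})$. So $\sigma\in W_y$ for every $y\in\mathcal T$ with $\sigma\cdot y\geq r_0$.

Consider $h$ on the slice $\sigma\cdot y=r_0$ under $\PP^*$. Let $\nu$ be the derivative of $h$ at $y$ along the unit tangent vector pointing towards $\sigma$. The Hessian within the slice is $\sqrt{p(p-1)}\,(M_{N-2}-\lambda)$, where
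\begin{equation}
 \lambda=x_y-\frac{r_0\,\nu}{\sqrt{p(p-1)(1-q_0)}} .
\label{eq:lambda}
\end{equation}
At a fixed $y$, the pair $(x_y,\lambda)$, the matrix $M_{N-2}$ and the centered gradient within the slice are independent. The variable $\lambda$ is centered with variance $(1+w)/N$. Moreover $\E^*x_y=\beta r_0^p/\sqrt\kappa$ and ${\rm Var}\,x_y={\rm Cov}(x_y,\lambda)=1/\kappa N$. The Kac-Rice density in $\lambda$ of the local maxima within the slice is thus asymptotic to
\begin{equation}
 w\sqrt{\frac N{\pi(1+w)}}\;e^{N[\Lambda(\lambda)-\Omega(\lambda)]}D_{N-2}(\lambda),\qquad
 \Lambda(\lambda)=\frac{1-\ln w}2+\Omega(\lambda)-\frac{\lambda^2}{2(1+w)} .
\label{eq:slice}
\end{equation}

On $[2,\infty)$ the function $\Lambda$ is concave. Its maximum is zero and is attained at $\lambda_0=w^{1/2}+w^{-1/2}$, where $g^2=1/w$ and $\Lambda''=-2w/(w^2-1)$. Since $\lambda_0-2\sim N^{-0.6}/4$, both $\Lambda''$ and the prefactor in (\ref{eq:D1}) are asymptotically constant on $|\lambda-\lambda_0|\leq N^{-0.62}$. This interval is much longer than the Gaussian width $N^{-0.65}$. Its mass is therefore asymptotic to
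\[
 w\sqrt{\frac N{\pi(1+w)}}\cdot\frac1w\sqrt{\frac w{w-1}}\cdot\sqrt{\frac{\pi(w^2-1)}{wN}}=1 .
\]
At the ends of the interval $N\Lambda\leq-cN^{0.06}$, and on $[-2,2]$ we have $\Lambda\leq\Lambda(2)$. By concavity, (\ref{eq:D1}) and (\ref{eq:D2}), the rest of $[-2,\infty)$ has vanishing mass. The range $\lambda\leq-2$ has less mass than $[0,1]$, because $D_{N-2}$ is increasing.

The slice always has a global maximum $y_0$. The law of $(x_{y_0},\lambda)$ is dominated by the Kac-Rice measure, whose total mass tends to one. So the two agree up to $o(1)$ in total variation. Under the Kac-Rice measure, given $\lambda$ with $|\lambda-\lambda_0|\leq N^{-0.62}$, the depth is Gaussian with variance
\[
 \frac1{\kappa N}\Big[1-\frac1{\kappa(1+w)}\Big]\sim\frac1{a^2N}
\]
and mean
\[
 \frac{\beta r_0^p}{\sqrt\kappa}+\frac\lambda{\kappa(1+w)}
 =\kappa^{-1/2}\Big[\beta r_0^p+\sqrt{p(1-r_0^2)}\Big]+O(N^{-0.62}).
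\]
The bracket is the constrained maximum found to leading order in Ref.~\cite{JLM20}. At $\beta=\beta_{\rm c}$ and $r_0^2=q_{\rm c}$ it equals $2\sqrt\kappa$, and its first two derivatives in $r_0$ vanish. Since $\beta_{\rm c}q_{\rm c}^{p/2}/\sqrt\kappa=(p-2)/(p-1)$, the mean is $2+\tau/(a\sqrt N)+o(N^{-1/2})$. We have shown that under $\PP^*$
\begin{equation}
 u_{y_0}\ \mbox{converges in law to a Gaussian of mean $\tau$ and variance 1},\qquad
 \sqrt N\,[\lambda(y_0)-2]\to0 .
\label{eq:clt}
\end{equation}

Let $\hat y(\sigma)$ maximize $h$ on the cap $\sigma\cdot y\geq r_0$, and put $U(\sigma)=u_{\hat y}\geq u_{y_0}$. Fix $u_1>0$. Suppose that $U>u_1$ and that $\hat y$ lies on the boundary of the cap. Then $\hat y=y_0$ and $\nu\leq0$, so (\ref{eq:lambda}) gives $\lambda\geq x_{y_0}>2+u_1/(a\sqrt N)$. By (\ref{eq:clt}) this has vanishing probability. Hence, with $\PP^*$-probability tending to one,
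\begin{equation}
 U>u_1\quad\Longrightarrow\quad\hat y\in\mathcal T\ \mbox{ and }\ \sigma\in W_{\hat y}.
\label{eq:exist}
\end{equation}
The lower bound from (\ref{eq:clt}) now meets the upper bound from (\ref{eq:first}) and (\ref{eq:exist}):
\begin{equation}
 \PP^*(U>u_1)\to\Phi(\tau-u_1)\qquad\mbox{for every } u_1>0 .
\label{eq:U}
\end{equation}

The cap contains no local maxima with $x\leq2$, except with vanishing probability. Indeed, for $x\leq2$ and $q\geq q_0$,
\[
 \partial_x(\Sigma+F)=\frac{p-2}p\Big[\frac\beta{\beta_{\rm c}}\Big(\frac q{q_{\rm c}}\Big)^{p/2}-\frac x2\Big]>0 .
\]
So $\Sigma+F-\beta^2/2\leq F(q,2)-F(q(2),2)$, and by (\ref{eq:dF}) and (\ref{eq:cubic}) this is at most $-cN^{-0.9}$. By (\ref{eq:rhostar}) and (\ref{eq:D2}), the mean number of such maxima is at most $e^{-cN^{0.1}}$.

It remains to show that (\ref{eq:U}) describes a single sample, and not only an average over samples. Let $\psi$ be smooth with compact support in $(0,\infty)$, and put $X=\int\psi(U)L\,d\sigma$. As a maximum of linear functions, $U$ is Lipschitz in $J$, and
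\[
 \nabla_JX=\beta\sqrt N\int\psi(U)\,L\,\sigma^{\otimes p}d\sigma
 +\frac a{\sqrt\kappa}\int\psi'(U)\,L\,\hat y^{\otimes p}d\sigma .
\]
We use the Gaussian inequality $\E|X-\E X|\leq\sqrt{\pi/2}\,\E\|\nabla_JX\|$ \cite{P86}. By (\ref{eq:Z}) the first term has mean norm $O(N^{1/2-p/4})$, which tends to zero.

In the second term we discard the $\sigma$ for which (\ref{eq:exist}) fails, with $u_1$ below the support of $\psi$. We also discard those for which (\ref{eq:FP}) fails with $r_1=q_{\rm c}-\zeta$. This changes the mean norm by $o(1)$. For $y\in\mathcal T$, let $B_y$ be the set of remaining $\sigma$ with $\hat y=y$ and $\psi'(U)\neq0$, and let $m_y=\int_{B_y}L\,d\sigma$. Two independent points drawn from $B_y$ with density $L/m_y$ have mean overlap at least $r_0^2\geq q_{\rm c}$. Their overlap is thus at least $q_{\rm c}-\zeta$ with probability at least $\zeta$. At $\beta_{\rm c}$ the function $V$ is decreasing, so (\ref{eq:FP}) and (\ref{eq:SV}) give
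\[
 m_y\leq\zeta^{-1}e^{N[-\Sigma(2)+C\zeta]} .
\]
We expand the squared norm of $\sum_y\psi'(u_y)m_yy^{\otimes p}$ and separate the pairs with $|y\cdot y'|\geq\epsilon$. Since $\sum_ym_y\leq Z/\E Z$, the bound (\ref{eq:pairs}) yields
\[
 \E\,\Big\|\sum_y\psi'(u_y)\,m_y\,y^{\otimes p}\Big\|
 \leq C\epsilon^{p/2}+C\zeta^{-1}e^{N[C\zeta-c(\epsilon)/2]} .
\]
We take $\zeta$ small compared with $c(\epsilon)$, let $N\to\infty$, and then let $\epsilon\to0$. It follows that $\E|X-\E X|\to0$. By (\ref{eq:U}) and (\ref{eq:Z}),
\begin{equation}
 \int\psi(U)\,d\mu\to\int\psi(u)\,\varphi(u-\tau)\,du\qquad\mbox{in probability}.
\label{eq:self}
\end{equation}

Together with (\ref{eq:exist}), this bounds the mass of the union of the wells from below, in probability. On the other hand $\E^*\mathcal N_A$ is the mean of $(Z/\E Z)\sum_{u_y\in A}\mu(W_y)$, and by (\ref{eq:first}) it tends to the same value. A nonnegative variable whose limiting mean is also an asymptotic lower bound in probability converges to that value. This completes the proof of the second result.

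\begin{theorem}\label{th:half}
For the model (\ref{eq:ham}) with $p\geq3$, in regime II and for every interval $A\subset[0,\infty)$, both
\[
 \mu\Big(\bigcup_{y\in\mathcal T,\ u_y\in A}W_y\Big)\qquad\mbox{and}\qquad
 \sum_{y\in\mathcal T,\ u_y\in A}\mu(W_y)
\]
converge in probability to $\int_A\varphi(u-\tau)\,du$. In particular the total mass of the TAP states tends to $\Phi(\tau)$, which is $1/2$ at $T_{\rm c}$. The configurations that have no local minimum of the Hamiltonian, of any energy, at overlap $r_0$ or more have mass tending to $1-\Phi(\tau)$.
\end{theorem}

The wells are thus disjoint up to a set of vanishing Gibbs mass. This is compatible with Ref.~\cite{K26}, where strict disjointness is required. By (\ref{eq:delta}), a state with parameter $u$ has $q-q_{\rm c}\sim\frac2{p-1}(u/a)^{1/2}N^{-1/4}$. Theorem~\ref{th:half} therefore gives the limiting law of the state-to-state fluctuations whose scale was predicted in Ref.~\cite{FPRR}.

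The same estimates constrain the dynamics. Let $\sigma_t$ be the Langevin diffusion with generator $N^{-1}\Delta_S+\beta\nabla h\cdot\nabla$, where $\Delta_S$ is the Laplacian of the unit sphere. It is reversible with respect to $\mu$, and we start it from $\mu$. Let $\mathcal C(t)$ be the mean of $\sigma_0\cdot\sigma_t$ at fixed couplings. Trapping of equilibrium initial conditions below $T_{\rm c}$ was predicted in Ref.~\cite{BBM96}. In the critical window it follows from a bottleneck argument.

Fix $\ell>1$. Let $B$ be the set of $\sigma$ such that $|\sigma\cdot y-r_0|\leq1/N$ for some $y\in\mathcal T$ with $1/\ell\leq u_y\leq\ell$. These overlaps lie inside the well. They have $1-b=O(N^{-0.3})$, whereas $1-g\geq cN^{-1/4}$, so $|v|\geq cN^{-1/4}$. Equations (\ref{eq:rhostar}) and (\ref{eq:cubic}) give $\PP^*(\sigma\in B)\leq e^{-2cN^{1/4}}$. By Markov's inequality and (\ref{eq:Z}), $\mu(B)\leq e^{-cN^{1/4}}$ with probability tending to one.

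We may also assume $\sup|\nabla h|\leq C$. As a process in $\mathbb{R}^N$, $\sigma_t$ then has bounded drift, and the quadratic variation of each coordinate grows at rate at most $2/N$. The probability that it moves by more than $1/N$ during a time $N^{-4}$ is therefore at most $e^{-N}$. Unless such a move occurs, a path that reaches $\sigma_t\cdot y=r_0$ for one of these $y$ lies in $B$ at the preceding multiple of $N^{-4}$. By stationarity, the probability of reaching one of these boundaries before time $t$ is at most
\[
 (1+N^4t)\big(e^{-cN^{1/4}}+e^{-N}\big).
\]
Suppose that $\ln t=o(N^{1/4})$. By (\ref{eq:exist}), all but a vanishing fraction of the paths with $1/\ell\leq U(\sigma_0)\leq\ell$ then keep overlap at least $r_0$ with $\hat y(\sigma_0)$ up to time $t$. By (\ref{eq:self}), the mass of these starting points tends to $\Phi(\tau)$ as $N\to\infty$ and then $\ell\to\infty$. By Theorem~\ref{th:half}, no larger mass starts in a well at all. Finally, if $\bar\sigma_t(\sigma)$ is the mean of $\sigma_t$ given $\sigma_0=\sigma$, reversibility gives
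\[
 \mathcal C(t)=\int|\bar\sigma_{t/2}|^2d\mu
 \geq\int_{1/\ell\leq U\leq\ell}(\bar\sigma_{t/2}\cdot\hat y)^2\,d\mu .
\]
Since $r_0^2\geq q_{\rm c}$, we obtain the last result.

\begin{theorem}\label{th:dyn}
Consider the model (\ref{eq:ham}) with $p\geq3$ in regime II, and let $t_N\geq1$ satisfy $\ln t_N=o(N^{1/4})$. The probability that the equilibrium Langevin dynamics stays in a single well $W_y$ throughout $[0,t_N]$ tends to $\Phi(\tau)$, and
\[
 \mathcal C(t_N)\geq q_{\rm c}\,\Phi(\tau)-o(1).
\]
Both statements hold in probability over the couplings.
\end{theorem}

We have not proved that the remaining configurations relax quickly, nor that $N^{1/4}$ is the exact order of the logarithm of the escape time. We also make no claim for $T\leq T_{\rm RSB}$, or in the presence of an external field. In a field the depth alone no longer determines the free energy of a state.

We close with a comparison to the simulations of Ref.~\cite{FPRR}, made on a diluted Ising model at its dynamical temperature. They show the scale $N^{-1/4}$, and their authors mention a power of $N$ as a possible time scale for the final decay of the correlation function. In the spherical model, Theorem~\ref{th:dyn} shows that at $T_{\rm c}$ no more than half of the plateau can decay on any such time scale.

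\end{document}
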